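# Large Covariates in Mixture of Regression: Exact Minimax Rates and Optimality of the NPMLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Guntuboyina showed that the nonparametric maximum likelihood estimator (NPMLE) for a mixture of linear regressions has nearly parametric Hellinger risk when the covariates are bounded. We determine what large covariates cost. Throughout, the dimension $p$ is fixed, the noise level $\sigma$ is known, and the true and fitted mixing distributions lie in a known ball of radius $R$.

If $q\ge2$ random covariates have multivariate Student-type tails of index $\alpha$ and the others are bounded, the minimax squared Hellinger risk has order $n^{-(q-1+\alpha)/(2q-1+\alpha)}$ for $\alpha>1$, $n^{-1/2}\log n$ for $\alpha=1$, and $(\log n/n)^{\alpha/(1+\alpha)}$ for $\alpha<1$. If the heavy-tailed covariates are instead independent, the order is $n^{-\alpha/(1+\alpha)}$.

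For random covariates bounded by $B$ whose directions are nondegenerate, we find the minimax risk up to constants for every $n$ and every $M=RB/\sigma\ge1$. The factor $M^p$ in the known bound is necessary once $n\ge M^{2p-1}$. For smaller $n$ the risk has order $\min\{1,\sqrt{(M/n)\log(eM^{2p-1}/n)}\}$. The NPMLE attains all these rates with no logarithmic loss.

**Keywords:** heavy-tailed design, Hellinger distance, minimax lower bound, mixture of regression, nonparametric maximum likelihood estimator (NPMLE), random coefficient regression.

## 1 Introduction

In a mixture of linear regressions, each observation has its own coefficient vector, drawn from an unknown distribution $G^*$ on $\mathbb R^p$. With $\phi$ the standard normal density, the response $y$ has conditional density $f^{G^*}(x,\cdot)$ given the covariate $x$, where
$$f^G(x,y):=\int\frac1\sigma\,\phi\Big(\frac{y-x^\top\beta}{\sigma}\Big)\,dG(\beta).$$
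We assume that $\sigma$ is known and that $G^*$ is supported on $K:=\{\|\beta\|\le R\}$. Given independent observations $(x_1,y_1),\dots,(x_n,y_n)$, an NPMLE $\hat G$ is any measurable maximizer of $\sum_i\log f^G(x_i,y_i)$ over probability measures on $K$. For covariates with law $\mu$, the loss is
$$H^2(f,g):=\iint\big(\sqrt{f(x,y)}-\sqrt{g(x,y)}\big)^2\,dy\,d\mu(x).$$
We compare the minimax risk with the worst-case risk of the NPMLE:
$$\mathcal R_n:=\inf_{\tilde f}\sup_{G^*}\mathbb E H^2(\tilde f,f^{G^*})\ \le\ \widehat{\mathcal R}_n:=\sup_{G^*}\mathbb E H^2(f^{\hat G},f^{G^*}).$$
The infimum is over all conditional density estimators, which may be randomized and may use $\mu$.

Jiang and Guntuboyina (2021, Theorems 3 and 4) assume $\|x\|\le B$. They bound $\widehat{\mathcal R}_n$ by $M^p/n$ times logarithmic factors, where $M:=RB/\sigma$. For fixed $M$ their bound is of order $(\log n)^{p+1}/n$. They give no lower bound. Two questions about the size of the covariates remain: whether boundedness can be weakened to a moment condition, and whether the factor $M^p$ is needed.

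The answer to the first question is no. No finite number of moments guarantees a nearly parametric rate for any estimator. We find the exact rate under polynomial tails (Theorems 1 and 2). It depends on whether the covariates take extreme values together, and when they do, it changes form at Cauchy tails.

The answer to the second question depends on the sample size. For nondegenerate designs the factor $M^p$ is needed when $n\ge M^{2p-1}$. For smaller samples the risk is at most of order $\sqrt{M/n}$ up to a logarithmic factor, in every fixed dimension (Theorem 3). In all these settings the NPMLE is minimax up to a constant.

The reason is that the response is one-dimensional. Covariates of size $M$ distinguish about $M^p$ regression hyperplanes. But at a given $x$ the response ranges over only about $M$ noise widths, so $k$ atoms sampled from $G$ reproduce $f^G$ with chi-square error of order $M/k$ at most, whatever $p$ is. Our lower bounds show that nothing improves on the better of these two descriptions.

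Most earlier work on Hellinger rates concerns Gaussian location mixtures. Upper bounds are due to Zhang (2009) and Saha and Guntuboyina (2020), and lower bounds to Kim and Guntuboyina (2022). Wang and Li (2026), extending univariate work of Hundrieser and Manole, show that the NPMLE attains the minimax rate for sub-Gaussian mixing distributions. On a fixed interval, Chen and Wu (2026) match the lower bound $\log n/(n\log\log n)$ of Polyanskiy and Wu (2021), and show that the constrained NPMLE is within a factor $\log\log n$ of it. Li, Zhang and Bing (2026) treat mixtures of logistic regressions under tail conditions on the mixing distribution.

The connection between random coefficients and tomography was used by Beran, Feuerverger and Hall (1996) and by Hoderlein, Klemelä and Mammen (2010). Holzmann and Meister (2020) showed that the tails of the design affect the optimal rate. These papers estimate a smooth mixing density. Here the mixing distribution is arbitrary and the target is the conditional density.

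The change of regime in Theorem 3 resembles the one in convex aggregation (Tsybakov, 2003; Lecué, 2013). Dalalyan and Sebbar (2018) analyze maximum likelihood in that problem under boundedness conditions on the densities, which fail here. The sources of our proof techniques are given in Section 4.

Section 2 treats heavy-tailed designs, and Section 3 treats bounded and light-tailed designs. Section 4 states two general bounds from which these results follow. All proofs are in Section 5.

## 2 Accuracy Results for Heavy-Tailed Designs

In this section $x=(u,t)\in\mathbb R^{p-q}\times\mathbb R^q$, where $u$ is bounded. The block $u$ may contain an intercept, may depend on $t$, and may be absent. Implied constants depend on $\mu$, $\alpha$ and $R/\sigma$, and the statements hold for all large $n$.

**Theorem 1 (Jointly heavy-tailed covariates).** *Let $q\ge2$ and $\alpha>0$, and define*
$$\varrho_n:=\begin{cases}n^{-(q-1+\alpha)/(2q-1+\alpha)},&\alpha>1,\\ n^{-1/2}\log n,&\alpha=1,\\ (\log n/n)^{\alpha/(1+\alpha)},&\alpha<1.\end{cases}$$
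*If $\mathbb P(\|t\|>s)\lesssim s^{-\alpha}$, then $\widehat{\mathcal R}_n\lesssim\varrho_n$. Suppose in addition that, for some $c>0$, $t$ has a density that is at least $c\|t\|^{-q-\alpha}$ for all large $t$ in some nonempty open cone. Then*
$$\mathcal R_n\asymp\widehat{\mathcal R}_n\asymp\varrho_n .$$

Both conditions hold for the multivariate Student distribution with $\alpha$ degrees of freedom. Balancing $M^q/n$ against the probability $M^{-\alpha}$ of a larger covariate would suggest the exponent $\alpha/(q+\alpha)$. The true exponent is strictly larger, and it exceeds $1/2$ in every dimension when $\alpha>1$.

The cone condition says that the covariates can be large together. The next result shows that this matters.

**Theorem 2 (Independent heavy-tailed covariates).** *Let $q\ge1$ and $\alpha>0$. If $t_1,\dots,t_q$ are independent and $\mathbb P(|t_i|>s)\asymp s^{-\alpha}$ as $s\to\infty$ for each $i$, then*
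$$\mathcal R_n\asymp\widehat{\mathcal R}_n\asymp n^{-\alpha/(1+\alpha)}.$$

For example, take an intercept and two covariates with Student $t_3$ marginals. The rate is $n^{-3/4}$ if they are independent and $n^{-2/3}$ if they are bivariate Student.

## 3 Accuracy Results for Bounded and Light-Tailed Designs

Fix $\kappa\in(0,1]$ and a nonempty relatively open subset $\Omega$ of the unit sphere. A *shell of radius $B$* is a probability measure $\mu_B$ on $\{\kappa B\le\|x\|\le B\}$ under which $x/\|x\|$ is uniform on $\Omega$. For real $n,M\ge1$, define
$$r_p(n,M):=\begin{cases}\min\Big\{1,\sqrt{\dfrac Mn\log\dfrac{eM^{2p-1}}{n}}\Big\},&n<M^{2p-1},\\[3mm] \dfrac1n\Big(\dfrac{L}{\log(1+\sqrt L/M)}\Big)^p,\quad L:=\log\dfrac{en}{M^{2p-1}},&n\ge M^{2p-1}.\end{cases}\tag{1}$$

**Theorem 3 (Bounded covariates).** *Suppose that $\|x\|\le B$ almost surely and $M:=RB/\sigma\ge1$. Then $\widehat{\mathcal R}_n\le C_p\,r_p(n,M)$ for every $n\ge1$. If $\mu\ge\kappa\mu_B$ for some shell $\mu_B$, then also $\mathcal R_n\ge c\,r_p(n,M)$, where $c>0$ depends only on $p,\kappa,\Omega$.*

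The shell condition holds for some $\kappa$ and $\Omega$ if $x$ has a density bounded below on a ball. It also holds if $x=(1,t)$ and $t$ has such a density.

Formula (1) contains three regimes.

- For $n<M^{2p-1}$, the dimension enters only through the logarithm. If $n=M^b$ with $1<b<2p-1$, the risk is polynomially smaller than $M^p/n$.
- For $1\le L\le M^2$, the risk has order $M^pL^{p/2}/n$.
- For $L\ge M^2$, the risk has order $n^{-1}\{L/\log(eL/M^2)\}^p$.

The constants do not depend on $M$, so the same calculation covers unbounded designs with light tails.

**Theorem 4 (Light-tailed covariates).** *Let $\gamma,A>0$. Suppose that $\mu(\|x\|>s)\le Ae^{-s^\gamma/A}$ for all $s>0$, and that $\mu$ has a density that is at least $A^{-1}e^{-A\|x\|^\gamma}$ on a nonempty open cone. Then, for fixed $\mu$ and $R/\sigma$ and all large $n$,*
$$\mathcal R_n\asymp\widehat{\mathcal R}_n\asymp\begin{cases}n^{-1}(\log n)^{p/2+p/\gamma},&\gamma\le2,\\ n^{-1}(\log n/\log\log n)^p,&\gamma>2.\end{cases}$$

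In particular, the exact rate for a nondegenerate Gaussian design is $(\log n)^p/n$.

## 4 Bounds for General Designs

Replacing $(x,y,\beta)$ by $(Rx/\sigma,\,y/\sigma,\,\beta/R)$ changes neither risk. **From now on $R=\sigma=1$**, so that $B=M$.

Let $S\subset\mathbb R^p$ be a bounded Borel set, and put $\mathfrak m(S):=\int_S(1+\|x\|)\,d\mu$. Let $N(a,S)$ be the smallest number of balls of radius $a$, in the seminorm $\beta\mapsto\sup_{x\in S}|x^\top\beta|$, that cover $K$. A rectangular grid gives
$$N(a,S)\le\prod_{i=1}^p(1+pM_i/a)\qquad\text{if }S\subset\prod_{i=1}^p[-M_i,M_i].\tag{2}$$
Put $a_0:=e^{-9/2}/4$. A *cost* of $S$ is any number of one of the following two forms, with $a>0$ and positive integers $N,m,k$:
$$\frac{Nm^p}{n}+\frac{\mathfrak m(S)}{N}\,\tau^{m/2},\qquad\text{where }N\ge N(a,S)\text{ and }\tau:=\frac{e^9a^2}{m}\le\frac1{16};\tag{3}$$
$$\frac kn\log\Big(e+\frac{N(a_0,S)}{k}\Big)+\frac{\mathfrak m(S)}{k}.\tag{4}$$
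The choice $a=a_0$ is allowed in (3) for every $m$, and always $\tau^{m/2}\le4^{-m}$.

**Theorem 5 (Upper bound).** *Let $S_1,\dots,S_J$, $J\ge1$, be disjoint bounded Borel sets, and let $S_\infty$ be the complement of their union. Let $\epsilon^2$ be $\mu(S_\infty)$ plus one cost for each $S_j$. Then, for every $G^*$ and every $s>0$,*
$$\mathbb EH^2(f^{\hat G},f^{G^*})\le C_p\epsilon^2,\qquad\mathbb P\{H^2(f^{\hat G},f^{G^*})\ge C_p(\epsilon^2+s/n)\}\le e^{-s}.$$
*The same holds for fixed design points, with $\mu$ their empirical measure.*

So every upper bound above also holds with high probability, and the upper bound of Theorem 3 holds for fixed designs. Our lower bounds concern random designs.

**Theorem 6 (Lower bounds).** *There is $c=c(p,\kappa,\Omega)>0$ such that the following hold.*

*(a) If $\mu\ge\kappa\zeta\mu_M$ for a shell of radius $M\ge1$, and $n\zeta\ge M^{2p-1}$, then $\mathcal R_n\ge c\,\zeta\,r_p(n\zeta,M)$.*

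*(b) Let $p\ge2$, and let $k,D$ be positive integers with $D^p\ge4e^8k$. Suppose that $\mu\ge\kappa\sum_j\zeta_j\mu_{M_j}$ for finitely many shells with $D/2\le M_j\le k$ and weights $\zeta_j>0$. If*
$$n\int\log\Big(1+\frac{1+\|x\|}{k}\Big)d\mu\le\frac k8\log\frac{D^p}{4k},\tag{5}$$
*then $\mathcal R_n\ge\dfrac ck\sum_j\zeta_jM_j$.*

The proof of Theorem 5 starts from the likelihood inequality for convex classes of van de Geer (2000). It then applies Maurey's sampling argument (Pisier, 1981) to each degree of a Taylor expansion, in the spirit of the entropy bounds of Ball and Pajor (1990). The resulting linear spaces are handled by a smoothing and volume argument. This is related to the PAC-Bayesian method of Audibert and Catoni (2011) and to the local Hellinger entropy bound of Compton et al. (2026).

Part (a) of Theorem 6 perturbs the weights of a full grid of atoms. Part (b) hides a few atoms in a much larger grid. In part (b) the same atoms cause error at every scale $M_j$, and these errors add. This gives the factor $\log n$ at Cauchy tails.

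## 5 Proofs

### 5.1 Proof of Theorem 1

*Upper bound for $\alpha>1$.* Let $S_0=\{\|t\|\le1\}$ and $S_j=\{2^{j-1}<\|t\|\le2^j\}$, with $u$ restricted to its bounded range. By (2) and the tail bound,
$$N(a_0,S_j)\le N_j:=\lceil C2^{jq}\rceil,\qquad\mathfrak m(S_j)\lesssim2^{j(1-\alpha)}.$$
Choose an integer $i$ with $2^i\asymp n^{1/(2q-1+\alpha)}$. Then $\varrho_n\asymp2^{iq}/n\asymp2^{-i(q-1+\alpha)}$.

For $j\le i$, use (3) with $a=a_0$, $N=N_j$ and $m=m_j:=1+\lceil(q+\alpha)(i-j)\rceil$. The cost is at most a constant times
$$\varrho_n\big\{2^{-q(i-j)}m_j^p+2^{(q-1+\alpha)(i-j)}4^{-m_j}\big\}.$$
For $i<j\le\lceil\log_2n\rceil$, use (4) with $k=\lceil2^{iq-(j-i)(\alpha-1)/2}\rceil$. The logarithm in (4) is $O(j-i)$, so the cost is at most a constant times
$$(j-i)\big\{\varrho_n2^{-(j-i)(\alpha-1)/2}+1/n\big\}.$$
These costs sum to $O(\varrho_n)$. The remaining covariates have probability $O(1/n)$, so Theorem 5 gives the claim.

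*Upper bound for $\alpha\le1$.* For $k\ge2$, put $b_k=k^{-\alpha}$ if $\alpha<1$ and $b_k=k^{-1}\log k$ if $\alpha=1$. Then
$$\mathbb E\log\Big(1+\frac{1+\|t\|}{k}\Big)=\int_0^\infty\frac{\mathbb P(1+\|t\|>s)}{k+s}\,ds\lesssim b_k.\tag{6}$$
Apply Theorem 5 to the single set $S=\{\|t\|\le k\}$ with the cost (4). Since $\min(z,1)\le2\log(1+z)$, (6) gives $\mathfrak m(S)/k+\mu(S^c)\lesssim b_k$. Hence $\widehat{\mathcal R}_n\lesssim n^{-1}k\log k+b_k$. For any fixed $A\ge1$, both terms have order $\varrho_n$ when
$$k=\lceil A(n/\log n)^{1/(1+\alpha)}\rceil\quad(\alpha<1),\qquad k=\lceil A\sqrt n\rceil\quad(\alpha=1).\tag{7}$$

*Lower bound.* We first remove $u$. Restrict to $G^*$ under which the coefficients of $u$ vanish. The $u_i$ can then be simulated from the $t_i$. By convexity of $H^2$, averaging an estimator over the law of $u$ given $t$ does not increase its loss. So we may assume $x=t$ and $p=q$.

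Let $\Omega$ be the intersection of the cone with the unit sphere. There is a fixed $\kappa$ such that, for all large $M$, the restriction of $\mu$ to $\{M/2<\|t\|\le M\}$ dominates $\kappa M^{-\alpha}\mu_M$ for a shell $\mu_M$.

If $\alpha>1$, apply Theorem 6(a) with $M=n^{1/(2q-1+\alpha)}$ and $\zeta=M^{-\alpha}$. This gives $\mathcal R_n\gtrsim M^q/n=\varrho_n$.

If $\alpha\le1$, take $k$ as in (7) and $D=\lceil k^{3/4}\rceil$. Since $q\ge2$, we have $\log\{D^q/(4k)\}\ge\frac14\log k\ge8$ for large $n$. By (6), condition (5) holds if $A$ is large. Apply Theorem 6(b) to all scales $M_j=2^{-j}k\ge D$, $j\ge0$, with $\zeta_j=M_j^{-\alpha}$. The corresponding annuli are disjoint, and we obtain
$$\mathcal R_n\gtrsim\frac1k\sum_jM_j^{1-\alpha}\gtrsim b_k\asymp\varrho_n.\qquad\square$$

### 5.2 Proof of Theorem 2

For the lower bound, remove all covariates except $t_1$ as above. The two-sided tail bound gives a fixed $\kappa$ with $\mathbb P(\kappa M<|t_1|\le M)\ge2\kappa M^{-\alpha}$ for all large $M$. One sign carries at least half of this mass. Apply Theorem 6(a) with $p=1$, $\Omega=\{1\}$ or $\{-1\}$, $M=n^{1/(1+\alpha)}$ and $\zeta=M^{-\alpha}$.

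For the upper bound, choose an integer $i$ with $2^i\asymp n^{1/(1+\alpha)}$, and put $\varrho=2^{-\alpha i}\asymp2^i/n$. Split the range of each $|t_h|$ into dyadic pieces indexed by $j_h\ge0$, as in Section 5.1. For the product set $S$ with indices $(j_1,\dots,j_q)$, write
$$s=\sum_hj_h,\qquad r=s-\max_hj_h,\qquad l=s-i.$$
Independence and (2) give
$$\mu(S)\lesssim2^{-\alpha s},\qquad\mathfrak m(S)\lesssim2^{s-r-\alpha s},\qquad N(a_0,S)\le C2^s.$$
Let $\delta=1/(4+4\alpha)$. There are three cases.

1. If $l>\delta r$, put $S$ into $S_\infty$. It contributes $O(\varrho2^{-\alpha l})$. All other sets have $r\le s\le4i/3$, so there are finitely many of them.
2. If $l\le-\delta r$, use (3) with $a=a_0$, $N=\lceil C2^s\rceil$ and $m=1+\lceil\alpha|l|\rceil$. The cost is $O(\varrho\{2^{-|l|}m^p+2^{-\alpha|l|}\})$.
3. Otherwise, use (4) with $k=\lceil2^{i-r/2}\rceil\asymp2^{i-r/2}$. The cost is $O(\varrho\{(1+r)2^{-r/2}+2^{(1-\alpha)l-r/2}\})=O(\varrho2^{-r/4})$.

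In each case the contribution is $O(\varrho2^{-c(|l|+r)})$ for some $c>0$. At most $q(r+1)^{q-1}$ sets share a given pair $(l,r)$. The total is therefore $O(\varrho)$, and Theorem 5 applies. $\square$

### 5.3 Proof of Theorem 3

Write $n_*=M^{2p-1}$, and put $\ell=\log(en_*/n)$ when $n<n_*$.

*Upper bound.* Implied constants depend only on $p$. We apply Theorem 5 to $S=\{\|x\|\le M\}$, for which $\mathfrak m(S)\le2M$.

Let $n<n_*$. Since $H^2\le2$, we may assume $M\ell<n$. Take $k=\lceil\sqrt{nM/\ell}\rceil$ in (4). Then $N(a_0,S)/k\lesssim\sqrt{\ell n_*/n}$, so the logarithm in (4) is $O(\ell)$. The cost is $O(\sqrt{M\ell/n})$.

Let $n\ge n_*$. Put $z=L/M^2$ and $D_*=L/\log(1+\sqrt z)$, so that $r_p(n,M)=D_*^p/n$. Note that $D_*\ge M\sqrt L$ and $e^{-L}\le n_*/n$. Let $A$ be a large universal constant.

If $z\le A$, use (3) with $a=\sqrt L$, $m=\lceil16e^9L\rceil$ and $N=\lceil(1+pM/a)^p\rceil\asymp(M/\sqrt L)^p$. The cost is at most a constant times
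$$\frac{(M\sqrt L)^p}{n}+M^{1-p}L^{p/2}e^{-L}\le\frac{2D_*^p}{n}.$$

If $z>A$, use (3) with $a=M$, $N=1$ and $m=\lceil4L/\log z\rceil\le5D_*$. Then $\tau\le e^9(\log z)/(4z)\le z^{-1/2}\le1/16$, and so $\tau^{m/2}\le e^{-L}$. The cost is $O((D_*^p+M^{2p})/n)$. This is $O(D_*^p/n)$ because $D_*\ge M^2$.

*Lower bound.* For $n\ge n_*$, apply Theorem 6(a) with $\zeta=1$. Since $\mathcal R_n$ is nonincreasing in $n$, this also gives $\mathcal R_n\ge\mathcal R_{\lceil n_*\rceil}\gtrsim M^{1-p}$ for $n<n_*$. That settles the case $p=1$, and the case in which $\ell$ is below any given universal constant.

It remains to treat $p\ge2$ and large $\ell$. Take $D=\lceil M\rceil$ and $k=\lceil\max(M,8\sqrt{nM/\ell})\rceil$. Since $M^{p-1}\ge n_*^{1/3}\ge e^{(\ell-1)/3}$,
$$\frac{D^p}{4k}\ge\frac18\min\Big(M^{p-1},\frac18\sqrt{\ell n_*/n}\Big)\ge\frac{e^{(\ell-1)/3}}{64}\ge e^{\ell/4}\ge e^8.$$
The left side of (5) is at most $2nM/k\le k\ell/32$, so (5) holds. Theorem 6(b) with one shell gives $\mathcal R_n\gtrsim M/k\gtrsim r_p(n,M)$. $\square$

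### 5.4 Proof of Theorem 4

For the upper bound, take $M=(A\log n)^{1/\gamma}$. Then $\mu(\|x\|>M)\le A/n$, and $n\ge M^{2p-1}$ for large $n$. By Section 5.3, the ball of radius $M$ has a cost $O(r_p(n,M))$, so Theorem 5 applies.

For the lower bound, apply Theorem 6(a) with $M=\{\log n/(2A)\}^{1/\gamma}$ and $\zeta=n^{-1/2}$.

Both bounds have the form of the second line of (1), with $L\asymp\log n$ and $M\asymp(\log n)^{1/\gamma}$. This gives the stated rates. $\square$

### 5.5 Proof of Theorem 5

Constants in this subsection depend only on $p$. Let $\nu$ be the product of $\mu$ and Lebesgue measure. We write $\mathbb E'$ and $\operatorname{Var}'$ for moments over auxiliary randomness.

**Lemma 1.** *Write a cost of $S$ as $d/n+\omega$, according to the two summands in (3) or (4). There are at most $e^{Cd}$ linear spaces of $\nu$-integrable functions on $S\times\mathbb R$, each of dimension at most $Cd$, and a function $w\ge0$ with $\int_{S\times\mathbb R}w\,d\nu\le C\omega$, with the following property. For every probability measure $G$ on $K$, some random element $g$ of the union of these spaces satisfies*
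$$|\mathbb E'g-f^G|\le w\quad\text{and}\quad\operatorname{Var}'(g)\le wf^G\qquad\text{on }S\times\mathbb R.\tag{8}$$

*Proof.* For (3), put $k=N$. For (4), put $a=a_0$, $m=1$, $\tau=1/16$ and $N=N(a_0,S)$. Assign measurably to each $\beta\in K$ one of $N$ centers $c_\beta$, with $|x^\top(\beta-c_\beta)|\le a$ on $S$. Then $\phi(y-x^\top\beta)=\sum_{\ell\ge0}T_{\ell,\beta}(x,y)$, where
$$T_{\ell,\beta}(x,y):=\frac{\{x^\top(c_\beta-\beta)\}^\ell}{\ell!}\,\phi^{(\ell)}(y-x^\top c_\beta).$$
For a given center and degree $\ell$, these functions lie in a space of dimension at most $(\ell+1)^{p-1}$.

For real $s$ and complex $z$ we have $|\phi(s+z)|\le\exp(-2s^2/5+3|z|^2)$. Cauchy's estimate on $|z|=\sqrt\ell$ therefore gives
$$|\phi^{(\ell)}(s)|/\ell!\le\ell^{-\ell/2}e^{3\ell}e^{-2s^2/5}.$$
Also $(y-x^\top c_\beta)^2\ge\frac34(y-x^\top\beta)^2-3a^2$, and $a^2\le m$. Hence
$$T_{\ell,\beta}^2\le\tau^\ell\exp\{-\tfrac35(y-x^\top\beta)^2\}\qquad(\ell\ge m).$$
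Let $w_0(x,y)=\exp\{-(|y|-\|x\|)_+^2/10\}$, so that $\int_{S\times\mathbb R}w_0\,d\nu\le C\mathfrak m(S)$. Since $\|\beta\|\le1$,
$$|T_{\ell,\beta}|\le C\tau^{\ell/2}w_0,\qquad T_{\ell,\beta}^2\le C\tau^\ell w_0\,\phi(y-x^\top\beta)\qquad(\ell\ge m).\tag{9}$$
In case (4) we have $a\le1$, so (9) holds for $\ell=0$ as well.

Let $j_0=\lfloor\log_2k\rfloor$, and let $k_j=\lceil2^{-j}k\rceil\le2^{1-j}k$ for $0\le j\le j_0$. With independent draws $\beta_{ji}\sim G$, define
$$g=\sum_{\ell<m}\int T_{\ell,\beta}\,dG(\beta)+\sum_{j=0}^{j_0}\frac1{k_j}\sum_{i=1}^{k_j}T_{m+j,\beta_{ji}}.$$
By (9),
$$|\mathbb E'g-f^G|\le C\sum_{\ell>m+j_0}\tau^{\ell/2}w_0\le\frac{C\tau^{m/2}}{k}w_0,\qquad\operatorname{Var}'(g)\le C\sum_j\frac{\tau^{m+j}}{k_j}w_0f^G\le\frac{C\tau^m}{k}w_0f^G.$$

Given the centers that are drawn at each degree, the second sum in $g$ lies in a space of dimension at most $\sum_jk_j(m+j+1)^{p-1}\le Ckm^{p-1}$. The logarithm of the number of such spaces is at most
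$$\sum_j\log\binom{N+k_j}{k_j}\le\sum_jk_j\log(e+eN/k_j)\le Ck\log(e+N/k).$$
The first sum lies in a fixed space of dimension at most $Nm^p$. This proves the lemma for (3).

For (4), replace the first sum by the average of $T_{0,\beta}$ over $k$ further draws. The mean is unchanged, and the variance grows by at most $Cw_0f^G/k$. The fixed space is replaced by one of at most $\binom{N+k}{k}$ spaces of dimension at most $k$. $\square$

Put $f^*=f^{G^*}$ and $dP=f^*d\nu$. Let $P_n$ be the empirical measure of the data, and let $\mathbb G=P_n-P$. In both design settings the observations are independent with average law $P$. Hence, for $0<\lambda\le1$ and functions $\varphi$ bounded by a constant,
$$\mathbb Ee^{n\lambda\mathbb G\varphi}\le e^{Cn\lambda^2P\varphi^2},\qquad\mathbb Ee^{n\lambda P_n|\varphi|}\le e^{Cn\lambda P|\varphi|}.\tag{10}$$

Fix a $C^2$ function $\psi$ on $\mathbb R$ such that $\psi,\psi',\psi''$ are bounded and $\psi(s)=s/(2+s)$ for $s\ge-1$. Let $\eta(s)=s^2$ for $|s|\le1$ and $\eta(s)=2|s|-1$ otherwise. The function $\eta$ is even and convex. It satisfies $\eta(2s)\le4\eta(s)$ and $\psi(s)^2\le C\min(s^2,1)\le C\eta(s)$.

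**Lemma 2.** *Let $V$ be a linear space of $P$-integrable functions of dimension at most $d$, where $d\ge1$. Then $Z_V:=\sup_{v\in V}\{\mathbb G\psi(v)-P\eta(v)/48\}$ satisfies $\mathbb Ee^{cnZ_V}\le e^{Cd}$ for universal $c,C>0$.*

*Proof.* The $P$-null functions in $V$ form a finite-dimensional space, so almost surely they all vanish on the sample. We factor them out. For $r>0$, the set $\mathcal C=\{v\in V:P\eta(v)\le r\}$ is then a symmetric convex body.

Let $v'$ be uniform on $\mathcal C$, and let $0<\lambda\le1$. Since $v'$ is symmetric and $\psi,\psi''$ are bounded,
$$|\mathbb E'\psi(v+\lambda v')-\psi(v)|\le\varphi:=C\,\mathbb E'\min\{(\lambda v')^2,1\}$$
pointwise, for every $v$. The function $\varphi$ is bounded and does not depend on $v$. By convexity of $\eta$, it satisfies $P\varphi\le C\lambda r$.

For $v\in\mathcal C$ we have $v+\lambda\mathcal C\subset2\mathcal C$. Jensen's inequality and a comparison of volumes give
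$$\sup_{v\in\mathcal C}e^{n\lambda\mathbb G\psi(v)}\le e^{n\lambda(P_n\varphi+P\varphi)}\,(2/\lambda)^d\,\mathbb E'e^{n\lambda\mathbb G\psi(2v')}.$$
Take square roots, and apply the Cauchy–Schwarz inequality and (10). This yields
$$\mathbb E\exp\Big\{\frac{n\lambda}2\sup_{v\in\mathcal C}\mathbb G\psi(v)\Big\}\le(2/\lambda)^de^{Cn\lambda^2r}.$$

Use this with $r=2^j/n$ for $j\ge0$. If $j$ is the first index with $P\eta(v)\le2^j/n$, then $P\eta(v)\ge(2^j-1)/(2n)$. Therefore
$$\mathbb Ee^{n\lambda Z_V/2}\le(2/\lambda)^d\sum_{j\ge0}\exp\{C\lambda^22^j-\lambda(2^j-1)/192\}.$$
The series converges for a small universal $\lambda$. $\square$

*Proof of Theorem 5.* Put $v^G=f^G/f^*-1$ and $H_G^2=H^2(f^G,f^*)=P(\sqrt{1+v^G}-1)^2$. Since $v^G\ge-1$ and $Pv^G=0$,
$$-P\psi(v^G)=P\frac{(v^G)^2}{2(2+v^G)}\ge\frac{H_G^2}{2},\qquad P\eta(v^G)\le12H_G^2.\tag{11}$$
The likelihood of $\hat G$ is at least that of $(\hat G+G^*)/2$. Hence
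$$P_n\psi(v^{\hat G})\ge P_n\log\{1+\psi(v^{\hat G})\}=P_n\log\frac{2f^{\hat G}}{f^{\hat G}+f^*}\ge0.\tag{12}$$

Apply Lemma 1 to each $S_j$. Glue the functions $g$ and $w$ together, setting $g=f^*$ and $w=0$ on $S_\infty$. For every $G$, the random function $v=g/f^*-1$ lies in one of at most $e^{Cn\epsilon^2}$ fixed spaces $V$ of $P$-integrable functions. Each has dimension at most $Cn\epsilon^2$, because $n\epsilon^2\ge1$. By Lemma 2, $Z:=\max_VZ_V$ satisfies $\mathbb Ee^{cnZ}\le e^{Cn\epsilon^2}$.

For $\chi\in\{\psi,\eta\}$, $s\ge-1$ and $h\in\mathbb R$, we have
$$|\chi(s+h)-\chi(s)-\chi'(s)h|\le Ch^2/(2+s).\tag{13}$$
For $|h|\le(2+s)/2$ this follows from $|\chi''(\xi)|\le C/(2+\xi)$, which holds for almost all $\xi>-2$. For larger $|h|$ it holds because $\chi$ is Lipschitz.

Apply (13) with $s=v^G$ and $h=(g-\mathbb E'g)/f^*$, and use the Lipschitz property for the bias of $g$. By (8), outside $S_\infty$,
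$$|\mathbb E'\chi(v)-\chi(v^G)|\le\frac{Cw}{f^*}+\frac{Cwf^G}{f^*(f^*+f^G)}\le\frac{2Cw}{f^*}.$$
Since $\psi$ is bounded and $v=0$ on $S_\infty$, it follows that
$$|\mathbb E'\psi(v)-\psi(v^G)|\le W:=C\min(1,w/f^*)+C\mathbf 1_{S_\infty},\qquad\mathbb E'P\eta(v)\le P\eta(v^G)+C\epsilon^2.$$
The function $W$ is bounded, does not depend on $G$, and satisfies $PW\le C\epsilon^2$.

Now average the inequality $\mathbb G\psi(v)\le Z+P\eta(v)/48$ over the auxiliary randomness. Simultaneously for all $G$,
$$\mathbb G\psi(v^G)\le Z+P\eta(v^G)/48+P_nW+C\epsilon^2.$$
At $G=\hat G$, (11) and (12) turn this into $H_{\hat G}^2/4\le Z+P_nW+C\epsilon^2$. By (10) and the Cauchy–Schwarz inequality, $\mathbb E\exp(c'nH_{\hat G}^2)\le\exp(Cn\epsilon^2)$ for some $c'>0$. The two assertions follow from the inequalities of Jensen and Markov. $\square$

### 5.6 Proof of Theorem 6

Constants now depend on $p,\kappa,\Omega$. For a positive integer $D$, define the grid
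$$\Lambda_D:=\frac1{D\sqrt p}\{0,\dots,D-1\}^p\subset K.$$
Let $G_0$ be uniform on $\Lambda_D$, and put $f^0=f^{G_0}$. For a signed measure $h$ on $\Lambda_D$, define $f^h$ by linearity and put $|h|^2=\sum_\beta h(\{\beta\})^2$. Write $\|\cdot\|_{r,M}$ for the $L^r$ norm under $d\mu_M(x)\,dy$.

Both parts of the theorem rest on the next lemma. It shows that a shell detects every signed measure on the grid, even though it may cover only a small range of directions.

**Lemma 3.** *Let $M\ge1$ and $E(D):=D\log(1+D/M^2)$. Then $\|f^h\|_{2,M}^2\ge c\,e^{-CE(D)}|h|^2$.*

*Proof.* Let $\hat h(\xi)=\int e^{i\xi^\top\beta}dh(\beta)$. With $\theta=x/\|x\|$, Plancherel's identity gives
$$\int f^h(x,y)^2dy=\frac1{2\pi\|x\|}\int|\hat h(s\theta)|^2e^{-s^2/\|x\|^2}ds.$$
Fix an axis-parallel cube $Q\subset\{s\theta:0<s\le1,\ \theta\in\Omega\}$. Restrict the integral to $0<s\le\rho$, integrate over $\mu_M$, and pass from polar to Cartesian coordinates. For every $\rho\ge M$ this yields
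$$\|f^h\|_{2,M}^2\ge c\,e^{-\rho^2/(\kappa M)^2}\,\frac1{\operatorname{vol}(\rho Q)}\int_{\rho Q}|\hat h|^2.\tag{14}$$

Suppose $D\le M^2$. The function $\hat h$ has period $2\pi D\sqrt p$ in each coordinate. Take $\rho=C\max(D,M)$, with $C$ so large that $\rho Q$ contains a period cube. By Parseval's identity, the average in (14) is at least $2^{-p}|h|^2$. Since $\rho^2/M^2\lesssim1+E(D)$, the claim follows.

Suppose $D>M^2$. We use an inequality of Turán type. If $F(s)=\sum_{j=0}^{D-1}a_je^{ijs}$ and $I$ is an interval of length $2\pi\delta$ with $\delta\le1/2$, then
$$\frac1{|I|}\int_I|F|^2\ge\Big(\frac\delta{2e}\Big)^{2D}\sum_j|a_j|^2.\tag{15}$$
To see this, interpolate at $D$ points $s_l\in I$ with spacing $|I|/D$. They satisfy $|e^{is_l}-e^{is_{l'}}|\ge4\delta|l-l'|/D$. Since $l!\,(D-1-l)!\ge\{D/(2e)\}^{D-1}$, each Lagrange basis polynomial has modulus at most $(e/\delta)^{D-1}$ on the unit circle. Thus
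$$\sum_j|a_j|^2\le\sup|F|^2\le D(e/\delta)^{2D-2}\sum_l|F(s_l)|^2.$$
Averaging over the position of the first point proves (15).

Take $\rho=M\sqrt D<D$, and apply (15) in each coordinate. Here $\delta\asymp M/\sqrt D$, and $\delta\le1/2$ because $Q$ has side at most $2$. The right side of (14) is then at least $c\,e^{-D/\kappa^2}(cM/\sqrt D)^{2pD}|h|^2\ge c\,e^{-CE(D)}|h|^2$. $\square$

*Proof of Theorem 6(a).* Let $D\ge2M$ and $d=\lfloor D^p/2\rfloor$. Choose distinct points $\beta_1,\dots,\beta_{2d}\in\Lambda_D$, and define
$$G_\theta=G_0+\sum_{i=1}^d\theta_ih_i,\qquad h_i=\frac{\delta_{\beta_{2i-1}}-\delta_{\beta_{2i}}}{2D^p},\qquad\theta\in[-1,1]^d.$$
These are probability measures with $f^0/2\le f^{G_\theta}\le3f^0/2$. Let $A$ be the matrix with entries $\int f^{h_i}f^{h_l}/f^0\,d\nu$. The Fisher information of one observation is at most $2A$, and
$$H^2(f^{G_\theta},f^{G_{\theta'}})\ge\tfrac16(\theta-\theta')^\top A(\theta-\theta').$$

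Give $\theta$ the prior density $\prod_i\cos^2(\pi\theta_i/2)$, whose information matrix is $\pi^2I$. By the matrix van Trees inequality (Van Trees, 1968; Gill and Levit, 1995), every estimator $\tilde\theta$ satisfies
$$\mathbb E(\tilde\theta-\theta)(\tilde\theta-\theta)^\top\succeq(2nA+\pi^2I)^{-1}.$$
Projecting a density estimator onto the family $\{f^{G_\theta}\}$ at most doubles its Hellinger error. Hence
$$\mathcal R_n\ge\tfrac1{24}\operatorname{tr}\{A(2nA+\pi^2I)^{-1}\}\ge cD^p\min\{1/n,\lambda_{\min}(A)\}.\tag{16}$$

We next bound $\lambda_{\min}(A)$. Some coordinate of $x$ has absolute value at least $\|x\|/\sqrt p$. Sum over that coordinate of the grid, using $\sum_{j\in\mathbb Z}\phi(y-jb)\le1+1/b$ for $b>0$. This gives $f^0(x,y)\le1/D+p/\|x\|$, which is at most $C/M$ on the shell. By Lemma 3,
$$\lambda_{\min}(A)\ge c\,\zeta MD^{-2p}e^{-CE(D)}\ge c'\zeta M^{1-2p}e^{-C_1E(D)}$$
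for some $C_1\ge1$. The last step uses $E(D)\ge(\log2)D/M$.

Put $L=\log(en\zeta/M^{2p-1})$, $z=L/M^2$ and $D_*=L/\log(1+\sqrt z)$. From $\log(1+\sqrt z)\ge\sqrt z/(1+\sqrt z)$ we get $1+D_*/M^2\le(1+\sqrt z)^2$, and so $E(D_*)\le2L$. Choose
$$D=\lceil\max\{2M,\ D_*/(4C_1)\}\rceil.$$
The function $E(s)/s$ is increasing and $E(4M)\le16$. Therefore $E(D)\le16+L/C_1$, and $\lambda_{\min}(A)\ge c/n$. Now (16) gives $\mathcal R_n\ge cD_*^p/n=c\,\zeta\,r_p(n\zeta,M)$. $\square$

*Proof of Theorem 6(b).* As a prior, let $G$ be the empirical measure of $k$ independent draws from $G_0$. Then $\mathbb Ef^G=f^0$.

*Information.* Pointwise, $\operatorname{Var}(f^G)\le k^{-1}f^0\sup_{\beta\in K}\phi(y-x^\top\beta)$. This supremum has integral at most $1+\|x\|$ in $y$. So the expected chi-square divergence of $f^G(x,\cdot)$ from $f^0(x,\cdot)$ is at most $(1+\|x\|)/k$.

The mutual information $\mathcal I$ between $G$ and the data is at most $n\,\mathbb E\,\mathrm{KL}(f^G\|f^0)$. Use $\mathrm{KL}\le\log(1+\chi^2)$ at each $x$, followed by Jensen's inequality and (5). This gives
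$$\mathcal I\le\frac k8\log\frac{D^p}{4k}.\tag{17}$$

*Fourth moments.* Let $\beta,\beta'$ be independent draws from $G_0$. Since $p\ge2$, we have $\mathbb E[\|\beta-\beta'\|^{-1};\beta\ne\beta']\le C$. A uniform point $\theta$ of $\Omega$ satisfies $\mathbb P(|\theta^\top v|\le s)\le Cs$ for every unit vector $v$. Therefore
$$\|f^0\|_{2,M_j}^2\le\mathbb E\int e^{-\{x^\top(\beta-\beta')\}^2/4}\,d\mu_{M_j}(x)\le D^{-p}+\frac C{M_j}\le\frac{C+1}{M_j}.$$
The difference $f^G-f^0$ is an average of $k$ independent centered terms, each bounded by $1$ and with variance at most $f^0$. Hence $\mathbb E(f^G-f^0)^4\le3(f^0)^2/k^2+f^0/k^3$. As $M_j\le k$, the quantity
$$U_j(G):=M_jk^2\|f^G-f^0\|_{4,M_j}^4$$
has expectation at most a constant $C_2$.

Put $\Sigma=\sum_j\zeta_jM_j$, and call $G$ *good* if $\sum_j\zeta_jM_jU_j(G)\le4C_2\Sigma$. By Markov's inequality, $G$ is good with probability at least $3/4$.

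*Separation.* Let $G$ and $G'$ be good, with $|G-G'|^2\ge1/(2k)$, and put $F=f^G-f^{G'}$. Since $D\le2M_j$, we have $E(D)\le4$ at scale $M_j$. Lemma 3 gives $\|F\|_{2,M_j}^2\ge c/k$. By Hölder's inequality,
$$\|F\|_{1,M_j}^2\ge\frac{\|F\|_{2,M_j}^6}{\|F\|_{4,M_j}^4}\ge\frac{cM_j}{k\{U_j(G)+U_j(G')\}}.$$
Under each shell, the squared Hellinger distance is at least a quarter of the squared $L^1$ distance. Summing over the shells and using the Cauchy–Schwarz inequality,
$$H^2(f^G,f^{G'})\ge\frac ck\sum_j\frac{\zeta_jM_j}{U_j(G)+U_j(G')}\ge\frac{c\,\Sigma}{8C_2k}=:4\Delta.\tag{18}$$

*Conclusion.* Fix $G'$ with at most $k$ atoms. If $|G-G'|^2<1/(2k)$, then at least $k/2$ of the draws defining $G$ fall in the support of $G'$. This has probability at most
$$2^k(k/D^p)^{k/2}=(4k/D^p)^{k/2}.$$
By (18) and the triangle inequality, for each fixed conditional density $f$ the same number bounds the prior probability that $G$ is good and $H^2(f,f^G)<\Delta$.

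For an estimator $\tilde f$, let $\mathcal E$ be the event that $G$ is good and $H^2(\tilde f,f^G)<\Delta$. If $G$ and the data were independent, $\mathcal E$ would have probability at most $(4k/D^p)^{k/2}$. The data processing form of Fano's inequality, together with (17) and $D^p\ge4e^8k$, gives
$$\mathbb P(\mathcal E)\le\frac{\mathcal I+\log2}{(k/2)\log\{D^p/(4k)\}}\le\frac12.$$
Hence $H^2(\tilde f,f^G)\ge\Delta$ with probability at least $1/4$. It follows that $\mathcal R_n\ge\Delta/4$, which is a constant multiple of $\Sigma/k$. $\square$
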